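# The least pressure drawdown for slow-slip in generalized Burridge-Knopoff models

Claude

*Autonomous unpublished manuscript*

## Abstract

Avalanches in generalized Burridge-Knopoff (GBK) models can be turned into slow-slip by adjusting the fluid pressure under the blocks. The known controllers do this by withdrawing fluid. We ask how much drawdown is unavoidable.

We consider one event in a GBK model with inertia, positive initial shear stress and slip-weakening friction, and give the answer as a max-min formula over slipped patches. Below this threshold, every pressure history that completes the event produces a slip-rate above an explicit positive bound. Above it, a local feedback completes the event as slowly as desired. The second statement assumes that each block has its own lag-free pressure input, and that injection can bring static friction below unpressurized kinetic friction. This condition on injection is sharp.

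The threshold does not depend on the masses, the damping or the rate dependence of friction. It lies between the apparent stress and the largest static stress drop of the event, each divided by a friction coefficient. For long, stiffly coupled, uniform chains at the onset of failure, we find its limit in closed form.

## 1 Introduction

Generalized Burridge-Knopoff (GBK) models are networks of elastically coupled blocks resting on a frictional surface (Burridge & Knopoff, 1967). Stefanou (2020) proposed to suppress their avalanches through the dependence of friction on fluid pressure, extending a study of the single slider (Stefanou, 2019). Later work treated rate-and-state faults (Stefanou & Tzortzopoulos, 2022), laboratory tests (Gutiérrez-Oribio et al., 2023) and underactuated systems (Gutiérrez-Oribio et al., 2024).

In the simulations of Stefanou (2020), the unstable blocks are held back by *lowering* the pressure, and the input is left unbounded. Drawdown is a scarce resource, since a well cannot remove more pressure than is present. The works above give sufficient conditions for particular designs. To our knowledge, they do not say what drawdown every design must use, or which design uses the least.

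For one block, the answer follows from a force balance. For a network it does not, because each block that slips loads the others, so the drawdown depends on the order in which the blocks move. Our objectives are to:

1. find the least drawdown over all orders and all controllers, for the full inertial dynamics;
2. construct a controller that comes arbitrarily close to it; and
3. relate it to quantities that seismologists measure.

We use the no-passing property of elastic networks (Middleton, 1992). The optimal order is found by a continuous version of the smallest-last ordering of graphs (Matula & Beck, 1983). The closest mathematical result we know is the construction of decay paths under a small-gain condition by Dashkovskiy et al. (2010), which we discuss in Section 4.1.

Section 2 sets out the model and Section 3 states the results. Section 4 discusses their scope. The proofs are in the Appendices.

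## 2 Theoretical model

### 2.1 Dynamics during one event

There are $n$ blocks of unit area, with slips $u_i$, slip-rates $v_i=u_i'$ and masses $m_i>0$. As in the simulations of Stefanou (2020), the driver plate is held still during the event. In dimensionless form,

$$m_iv_i'=\tau_i(u)-(Cv)_i-F_i,\qquad \tau(u)=\tau^0-Ku,\qquad u(0)=v(0)=0. \tag{1}$$

The initial stresses $\tau_i^0$ are positive, and the damping matrix $C$ is arbitrary. The stiffness matrix $K$ is symmetric and positive definite, with $K_{ij}\le0$ for $i\ne j$. Any network of springs attached to the plate has this form. Such a matrix has a nonnegative inverse (Berman & Plemmons, 1994).

Inequalities between vectors are componentwise, and $|\cdot|$ is the maximum norm. The signs of $K$ give

$$u\ge z\ \text{ and }\ u_i=z_i\quad\Longrightarrow\quad \tau_i(u)\ge\tau_i(z). \tag{2}$$

### 2.2 Friction and avalanches

Friction obeys Coulomb's law with effective normal stress:

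$$F_i\in (N_i-P_i)\,\mu_i(u_i,v_i)\,\mathrm{Sgn}(v_i),\qquad \mathrm{Sgn}(0)=[-1,1].$$

Here $N_i>0$ is constant and $P_i$ is the change in fluid pressure. The coefficient $\mu_i$ is positive, bounded and Lipschitz. We write $\mu_i(y)=\mu_i(y,0)$, and assume that for $y\ge0$ it is nonincreasing, from $\mu_{s,i}=\mu_i(0)$ to a limit $\mu_{k,i}>0$. Solutions have locally Lipschitz velocities and satisfy (1) almost everywhere.

By *linear weakening* we mean the rate-independent law $\mu(y)=\mu_s-\Delta\mu\min(y/D_c,1)$ for $y\ge0$, where $\Delta\mu=\mu_s-\mu_k$.

A state is *locked* if it belongs to

$$\mathcal L=\{u\ge0:\ \tau_i(u)<N_i\mu_i(u_i)\ \text{for all } i\}.$$

We assume $0\notin\mathcal L$, so that some block is initially at or above its threshold. Let $u^*$ be the componentwise infimum of $\mathcal L$. This is the *extent of the avalanche*: any motion that ends in a locked state has slipped at least $u^*$.

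### 2.3 Input and slow release

The input is a measurable function with

$$-p_i\le P_i(t)\le \bar P_i,\qquad p_i\ge0,\qquad 0\le\bar P_i<N_i.$$

We call $p_i$ the drawdown limit and $\bar P_i$ the injection limit.

A *release with speed $V$* is such an input together with a solution of (1) for which $|v(t)|\le V$ at all times and, after some finite time, $P=0$, $v=0$ and $u\in\mathcal L$. The definition does not say how the input is generated. It therefore covers every controller, with any information and any arrangement of wells.

For the constructive results we assume

$$(N_i-\bar P_i)\,\mu_{s,i}<N_i\,\mu_{k,i}\qquad\text{for all } i. \tag{H}$$

For $\mu_s=0.8$ and $\mu_k=0.5$, this reads $\bar P_i>3N_i/8$.

## 3 The least drawdown

### 3.1 The threshold

The drawdown needed to hold block $i$ in the state $z$ is

$$q_i(z)=\frac{\tau_i(z)}{\mu_i(z_i)}-N_i.$$

A *patch* is a pair $(Z,z)$, where $Z$ is a nonempty set of blocks, $0\le z\le u^*$, and $z_i=0$ outside $Z$. Define

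$$\boxed{\;p^*=\max_{(Z,z)}\ \min_{i\in Z}\ q_i(z).\;} \tag{3}$$

Since $0\notin\mathcal L$, we have $p^*\ge0$. For limits that vary between blocks, define also

$$f_i(z)=\tau_i(z)-(N_i+p_i)\mu_i(z_i),\qquad \Gamma=\max_{(Z,z)}\min_{i\in Z}f_i(z).$$

Let $m=\max_i m_i$ and $\underline\mu=\min_i\mu_{k,i}$. The constants $c$, $L$ and $V_0>0$ are given explicitly in Appendix A.

**Theorem 1.** *Suppose that all blocks have the same drawdown limit $p$.*

*(a) If $p<p^*$, then, whatever the injection limits, every release has speed*

$$V\ge\min\left\{V_0,\ \frac{\underline\mu\,(p^*-p)}{c+\sqrt{2mL}}\right\}.$$

*(b) If $p>p^*$ and (H) holds, then for every $V>0$ there is a feedback of the form (4) below under which every solution is a release with speed $V$.*

*(c) For block-dependent limits, (a) holds when $\Gamma>0$, with $\Gamma$ in place of $\underline\mu(p^*-p)$. Likewise, (b) holds when $\Gamma<0$ and (H) holds.*

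A patch with $q_i>p$ throughout $Z$ is a rupture that is overstressed at every one of its blocks, even with the pumps at their limit. Under (H), and apart from the borderline case $p=p^*$, such a rupture is the only obstacle to slow-slip.

### 3.2 The optimal protocol

The order of slip is planned backward in time.

1. Start from a locked state close to $u^*$.
2. Among the blocks with positive slip, move back slightly the one with the smallest $f_i$. Repeat until all slips vanish.
3. Reverse this path.
4. Delay any block that the path would move under too little shear stress, because pressure can unclamp a block but cannot push it.

The result is a nondecreasing Lipschitz path $r(s)$, $0\le s\le1$. It is tracked by the local law

$$P_i=-p_i+(p_i+\bar P_i)\,\mathrm{sat}\!\left(\frac{r_i(\varepsilon t)-u_i-v_i}{\varepsilon}\right),\qquad 0\le t\le 1/\varepsilon, \tag{4}$$

followed by $P=0$. Here $\mathrm{sat}(x)=\min(1,\max(0,x))$. All slip-rates are $O(\varepsilon)$.

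Step 2 also evaluates (3). Run from $u^*$ with $q_i$ in place of $f_i$ and step size $\delta$, it gives $p^*$ to within $O(\delta)$ in $\sum_i\lceil u_i^*/\delta\rceil$ steps (Appendix C). No search over the $2^n$ sets $Z$ is needed.

### 3.3 Stress drop and radiated energy

Let $\Delta_i=\tau_i^0-N_i\mu_i(u_i^*)$. For a block that slips, this is its static stress drop. The energy left for radiation by an event that stops at $u^*$ is

$$E=\tau^0\!\cdot u^*-\tfrac12u^*\!\cdot Ku^*-\sum_iN_i\int_0^{u_i^*}\!\mu_i .$$

For $u^*\ne0$, the apparent stress and the slip-averaged friction coefficient are

$$\tau_a=\frac{E}{\sum_iu_i^*},\qquad \langle\mu\rangle=\frac{\sum_i\int_0^{u_i^*}\mu_i}{\sum_iu_i^*}.$$

**Theorem 2.** *If $u^*\ne0$, then*

$$\frac{\tau_a}{\langle\mu\rangle}\ \le\ p^*\ \le\ \max_i\frac{\Delta_i}{\mu_i(u_i^*)}.$$

*Suppose in addition that the blocks have a common $N$ and a common linear weakening law. If $\tau_i^0\le\mu_sN$ for all $i$, with equality at a block $j$ for which $K_{jj}D_c<N\Delta\mu$, then*

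$$\frac{N\Delta\mu-K_{jj}D_c}{\mu_k}\le p^*\le\frac{N\Delta\mu}{\mu_k}.$$

The second case is the onset of an event in a brittle model. With the values $\mu_s=0.8$, $\mu_k=0.5$ and $D_c=0.01$ of Stefanou (2020), it gives

$$0.6N-0.02K_{jj}\le p^*\le0.6N.$$

This holds whether the avalanche involves one block or all of them.

### 3.4 A uniform chain

Consider $n\ge3$ identical blocks with linear weakening, all at the threshold $\tau_i^0=\mu_sN$. The ends are fixed:

$$(Ku)_i=ku_i+\kappa(2u_i-u_{i-1}-u_{i+1}),\qquad u_0=u_{n+1}=0,$$

with $\kappa>0$ and $0<kD_c<N\Delta\mu$.

The first strategy of Stefanou (2020) moves all blocks at the same velocity. At slip $D_c$, an interior block then needs the drawdown

$$p_u=(N\Delta\mu-kD_c)/\mu_k.$$

**Theorem 3.** *Let $\lambda$ be the least eigenvalue of $K$.*

*(a) We have $p^*\le\max(0,N\Delta\mu-\lambda D_c)/\mu_k$. If $\lambda D_c<N\Delta\mu$, then $\max_iu_i^*\ge D_c$.*

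*(b) If $\kappa\to\infty$ and $n/\sqrt\kappa\to\infty$, with the other parameters fixed, then $p^*\to p_M$. Here $p_M$ is the unique root in $(0,p_u)$ of*

$$(N\Delta\mu-\mu_kp)^2=k\,(N+p)\,\Delta\mu\,D_c. \tag{5}$$

The equality $\lambda D_c=N\Delta\mu$ defines the nucleation length of the chain (compare Uenishi & Rice, 2003). By (a), just above this length $p_u/p^*$ is arbitrarily large. Equal-velocity tracking can therefore overspend by any factor.

Equation (5) is an equal-area rule. At drawdown $p_M$, the elastic energy released by the most favorable uniform slip exactly pays for the frictional work.

### 3.5 The role of injection

Under (H), the threshold does not depend on the injection limits. Below (H), the conclusion of Theorem 1 can fail. Take

$$K=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad N_1=N_2=1,\qquad \tau^0=(1.5,\,0.4).$$

Let $\mu_1\equiv0.5$, and let $\mu_2$ weaken linearly from $0.8$ to $0.5$. Take $p_1=3$, $\bar P_1=1/2$ and $p_2=0$, so that no fluid can be withdrawn at block 2.

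**Proposition 4.** *In this example $\Gamma<0$. If $\bar P_2>3/8$, there are releases with arbitrarily small speed. If $\bar P_2<3/8$ and $D_c$ is small enough, the speeds of all releases have a positive lower bound.*

Block 2 is an asperity. Injection lets it weaken early, while its load is still small. Without enough injection, it breaks only after its neighbor has loaded it beyond its kinetic strength.

## 4 Discussion and concluding remarks

### 4.1 Relation to monotone systems

Formula (3) has the form of the Collatz-Wielandt formula for a Perron eigenvalue. Dashkovskiy et al. (2010) construct, for a monotone gain operator $T$ satisfying small-gain conditions of the type $T(s)\not\ge s$, increasing paths along which $T(s)<s$. The first half of Appendix C is an analog of that result, proved by the peeling argument of Matula and Beck (1983).

These ideas concern paths, and the dynamics (1) is not a monotone system. Its blocks have inertia, and its input can only brake them. The additions here are an obstruction valid for all inertial motions, the conversion of a path into one that friction alone can enforce, the sharp condition (H), and the estimates of Sections 3.3 and 3.4.

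### 4.2 Robustness and limitations

Exact knowledge of friction is unnecessary. Suppose that the true law $\tilde\mu_i$ is only known to satisfy $\mu_i(y)\le\tilde\mu_i(y,0)\le\hat\mu_i$, with a known Lipschitz bound. Suppose also that (H) holds with $\hat\mu_i$ in place of $\mu_{s,i}$. Then one feedback, planned for the lower envelope $\mu_i$, works for all such laws (Appendix D). The least drawdown for the whole class is therefore that of its weakest member.

The planning does use $K$ and $\tau^0$. The feedback needs a separate, lag-free input at every block, and its gain grows as $V\to0$. The lower bound needs none of this, so it also constrains designs with few wells or with diffusion. We do not treat healing during the event or rate-and-state friction.

### 4.3 Implications for anthropogenic and natural earthquakes

The bounds of Theorem 2 are stresses, with no factor that grows with the number of blocks. Observed stress drops and apparent stresses depend little on magnitude (Kanamori & Anderson, 1975; Ide & Beroza, 2001). If the model is a fair guide, a larger earthquake would call for drawdown over a larger area, but of a similar depth. This is an extrapolation, and the upper bound involves the largest local stress drop, which can exceed the average.

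Within the model, Theorem 1(a) gives a test that can be applied before any controller is designed. One patch that is overstressed throughout at the available drawdown rules out arbitrarily slow release.

## Appendix A. Preliminary estimates

Put $h_i(u)=\tau_i(u)-N_i\mu_i(u_i)$, so that $f_i\le h_i$. Property (2) also holds for $f_i$, $h_i$ and $q_i$.

**Locked states.** The set $\mathcal L$ contains $K^{-1}\tau^0$. By (2), it is closed under componentwise minima. Hence $u^*$ is a limit of locked states, and $h(u^*)\le0$.

If $u_i^*>0$, then $h_i(u^*)=0$. Otherwise we could lower the $i$th coordinate of a nearby locked state below $u_i^*$ and remain in $\mathcal L$.

**Constants.** Let $s_i$ and $\ell_i$ be the Lipschitz constants of $\mu_i$ in slip and in slip-rate. Set

$$c=\|C\|_\infty+\max_i(N_i+p_i)\ell_i,\qquad L=\|K\|_\infty+\max_i(N_i+p_i)s_i.$$

Then $f$ is $L$-Lipschitz. Let

$$\theta_0=\min_i\min\{\tau_i^0,\ (N_i-\bar P_i)\mu_{k,i}\}.$$

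Let $V_0$ be the largest number such that $8cV_0\le\theta_0$ and $16K_{ii}m_iV_0^2\le\theta_0^2$ for all $i$.

While $|v|\le V$, equation (1) gives, almost everywhere,

$$m_iv_i'\ge\tau_i(u)-(N_i-P_i)\mu_i(u_i)-cV, \tag{A1}$$

$$m_iv_i'\le\tau_i(u)-(N_i-P_i)\mu_i(u_i)+cV\quad\text{where }v_i>0, \tag{A2}$$

$$m_iv_i'\ge\tau_i(u)-cV\quad\text{where }v_i<0. \tag{A3}$$

By (A3), $v_i$ cannot become negative while $\tau_i(u)>cV$.

**Lemma A.** *A release with speed $V\le V_0$ has $v\ge0$ at all times, and*

$$f_i(u(t))\le\big(c+\sqrt{2mL}\,\big)V\qquad\text{for all } i \text{ and } t. \tag{A4}$$

*Proof.* Suppose that $v\ge0$ on $[0,t_0]$. On this interval $\tau_i'\ge-K_{ii}v_i$.

On any subinterval where $\tau_i\le3\theta_0/4$, (A2) gives $(v_i^2)'\le-\theta_0v_i/(4m_i)$ almost everywhere. Block $i$ therefore slips at most $4m_iV^2/\theta_0$ there, and $\tau_i$ falls by at most $\theta_0/4$.

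Since $\tau_i^0\ge\theta_0$, it follows that $\tau_i\ge\theta_0/2>cV$ on $[0,t_0]$. By continuity and (A3), $v\ge0$ persists beyond $t_0$. Hence it holds at all times.

Next, (A1) gives $m_iv_i'(t+s)\ge f_i(u(t))-LVs-cV$ for almost every $s\ge0$. Integrating over $0\le s\le d$ and using $0\le v_i\le V$, we obtain

$$f_i(u(t))\le V\left(c+\frac md+\frac{Ld}{2}\right).$$

Take $d=\sqrt{2m/L}$. ∎

## Appendix B. The lower bound

Let $u(t)$ be a continuous path in $\mathbb R_+^n$ from $0$ to a point $\ge u^*$, and let $(Z,z)$ be a patch. Let $t_1$ be the first time at which $u(t)\ge z$. Then

$$u_i(t_1)=z_i\quad\text{for some } i\in Z. \tag{B1}$$

If $z=0$, this is clear. Otherwise $t_1>0$, and if (B1) failed we would have $u(t)\ge z$ slightly before $t_1$.

By (2), $f_i(u(t_1))\ge f_i(z)$ for this $i$. Apply this to a release with $V\le V_0$ and to a patch attaining $\Gamma$. Lemma A gives

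$$\Gamma\le(c+\sqrt{2mL})\,V.$$

For a common limit $p$, we have $f_i=\mu_i\,(q_i-p)$. Hence $\Gamma\ge\underline\mu(p^*-p)$ if $p<p^*$, and $\Gamma<0$ if $p>p^*$. This proves Theorem 1(a) and the first half of (c). It also reduces (b) to the second half of (c). ∎

## Appendix C. Construction of the path

Assume $\Gamma<0$ and (H). Put $\nu_i=(N_i-\bar P_i)\mu_{s,i}$.

**Lemma C.** *There are $\theta>0$ and a nondecreasing Lipschitz path $r:[0,1]\to\mathbb R^n_+$, with $r(0)=0$ and $r(1)\in\mathcal L$, such that for all $i$ and $s$*

$$f_i(r(s))\le-\theta,\qquad\text{and}\qquad \tau_i(r(s))\ge\nu_i+\theta\ \text{ whenever } r_i(s)>0. \tag{C1}$$

*Proof.* **Peeling.** Define $\Gamma_b$ like $\Gamma$, with $z\le b$ in place of $z\le u^*$. There are finitely many sets $Z$ and the boxes are compact, so $\Gamma_b$ is upper semicontinuous in $b$. We can therefore choose $b\in\mathcal L$ with $\Gamma_b<0$.

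Choose $\theta>0$ such that, for all $i$,

$$\Gamma_b\le-2\theta,\qquad h_i(b)\le-\theta,\qquad \nu_i+2\theta\le N_i\mu_{k,i}.$$

The last inequality is possible by (H). Let $\delta=\theta/L$.

Start at $z=b$. While $z\ne0$, choose $i$ minimizing $f_i(z)$ among the blocks with $z_i>0$. Then $f_i(z)\le\Gamma_b\le-2\theta$. Lower $z_i$ continuously by $\min(\delta,z_i)$.

During this step $f_i$ rises by at most $L\delta=\theta$. By (2), no other $f_j$ rises. So all $f_j$ stay at most $-\theta$, and we reach $0$ after $\sum_i\lceil b_i/\delta\rceil$ steps.

Reversing time gives a nondecreasing, piecewise linear path $\gamma:[0,1]\to\mathbb R_+^n$ from $0$ to $b$, with $f_i(\gamma(s))\le-\theta$ for all $i$ and $s$.

**Delaying.** Call $w\ge0$ *loaded* if $\tau_i(w)\ge\nu_i+\theta$ whenever $w_i>0$. The set of loaded vectors is closed and contains $0$. By (2), it is stable under componentwise maxima. Thus every $x\ge0$ has a greatest loaded vector $R(x)\le x$, and $R$ is nondecreasing.

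To see that $R$ is Lipschitz, let $e=K^{-1}(1,\dots,1)^T$, which has positive entries. If $w$ is loaded and $t\ge0$, then $(w-te)^+$ is loaded. Indeed, at each of its positive coordinates,

$$\tau_i\big((w-te)^+\big)\ge\tau_i(w-te)=\tau_i(w)+t.$$

So $x'\ge x-te$ and $x'\ge0$ imply $R(x')\ge R(x)-te$. Exchanging $x$ and $x'$ gives the Lipschitz bound.

Set $r=R\circ\gamma$. The second part of (C1) holds by construction. For the first part there are two cases.

- If $r_i=\gamma_i$, then (2) gives $f_i(r)\le f_i(\gamma)\le-\theta$ and $h_i(r)\le h_i(\gamma)$.
- If $r_i<\gamma_i$, then $\tau_i(r)\le\nu_i+\theta$, since otherwise we could raise $r_i$ and keep the vector loaded. Hence $f_i(r)\le h_i(r)\le\nu_i+\theta-N_i\mu_{k,i}\le-\theta$.

At $s=1$, both cases give $h_i(r(1))\le-\theta$. Thus $r(1)\in\mathcal L$. ∎

**Evaluation of $p^*$.** Run the peeling from $u^*\ne0$, with $q$ in place of $f$ and any step $\delta>0$. Let $p_\delta$ be the largest of the minima selected. Each is the minimum over a patch, so $p_\delta\le p^*$.

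Let $L_q$ be a Lipschitz constant of $q$ on $[0,u^*]$. Since $q(u^*)\le0$, all $q_i$ are at most $\max(0,p_\delta+L_q\delta)$ along the path. By (B1) and (2), this number is at least $p^*$.

## Appendix D. Tracking

Let $\Lambda$ be a Lipschitz constant of $r$, and put $a=\Lambda+1$. Write

$$x_i=r_i(\varepsilon t)-u_i,\qquad \sigma_i=x_i-v_i.$$

Under (4), the right-hand side of the system is upper semicontinuous, has convex compact values and grows at most linearly. Solutions therefore exist globally (Filippov, 1988). Take any one of them.

Consider the maximal interval $[0,t_1]\subset[0,1/\varepsilon]$ on which $|x|\le2a\varepsilon$ and $|v|\le2a\varepsilon$. For small $\varepsilon$, the following hold there.

1. **$v_i\ge0$.** If $r_i>0$, then $\tau_i(r)\ge\theta$. If $r_i=0$, then $\tau_i(r)\ge\tau_i^0$. So $\tau_i(u)\ge\min(\theta,\tau_i^0)-O(\varepsilon)$, and (A3) applies. In particular $u\ge0$.

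2. **$\sigma_i\ge0$.** We have $\sigma_i(0)=0$ and $\sigma_i'=\varepsilon r_i'-v_i-v_i'$. Where $\sigma_i<0$, the input is $P_i=-p_i$. If also $v_i>0$, then (A2) and (C1) give $m_iv_i'\le-\theta+O(\varepsilon)$, so $\sigma_i'>0$. Almost everywhere on $\{v_i=0\}$ we have $v_i'=0$, so $\sigma_i'\ge0$. Hence $\sigma_i$ cannot become negative.

3. **$\sigma_i\le\varepsilon$.** Where $\sigma_i>\varepsilon$, we have $r_i>u_i+v_i\ge0$ and $P_i=\bar P_i$. Then (A1) and (C1) give $m_iv_i'\ge\theta-O(\varepsilon)$, so $\sigma_i'<0$.

4. **$0\le x_i\le a\varepsilon$ and $v_i\le a\varepsilon$.** We have $x_i(0)=0$ and $x_i'=-x_i+(\varepsilon r_i'+\sigma_i)$, where the bracket lies in $[0,a\varepsilon]$. Also $v_i=x_i-\sigma_i\le x_i$.

Step 4 improves on the bounds that define $t_1$, so $t_1=1/\varepsilon$.

Now set $P=0$. The state is within $O(\varepsilon)$ of $r(1)$, with velocities in $[0,a\varepsilon]$. In a fixed neighborhood of $r(1)$, each $\tau_i$ has a positive lower bound and $h_i\le-\theta/2$.

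By (A3) and (A2), no block there moves backward, and every moving block decelerates at a rate of at least $\theta/(4m)$. Each block thus stops within a time $O(\varepsilon)$, after a further slip $O(\varepsilon^2)$, and stays at rest. The final state is locked. Taking $\varepsilon$ small enough, with $a\varepsilon\le V$, completes the proof of Theorem 1. ∎

For the claim in Section 4.2, use $\nu_i=(N_i-\bar P_i)\hat\mu_i$ in Appendix C. Step 2 and the final arrest use only the lower bound on $\tilde\mu_i$. Step 3 uses only the upper bound. The same proof therefore covers the whole class.

## Appendix E. Bounds and examples

Define

$$G_p(z)=\tau^0\!\cdot z-\tfrac12z\cdot Kz-\sum_i(N_i+p)\int_0^{z_i}\mu_i,\qquad\text{so that}\qquad \partial_iG_p=\mu_i\,(q_i-p).$$

**Lemma E.** *If $y\ge0$, $y\ne0$ and $G_p(y)\ge0$, then there is $z\ne0$ with $0\le z\le y$ and $q_i(z)\ge p$ whenever $z_i>0$.*

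*Proof.* Since $G_p(0)=0$, the function $G_p$ has a nonzero maximizer $z$ on the box $[0,y]$. At this point $\partial_iG_p\ge0$ whenever $z_i>0$. ∎

### Proof of Theorem 2

For $p=\tau_a/\langle\mu\rangle$ we have $G_p(u^*)=0$. Lemma E gives the lower bound.

For the upper bound, note that $\max_i\Delta_i\ge0$, because $0\notin\mathcal L$. Given a patch, let $s\in[0,1]$ be the least number with $z\le su^*$. Then $z_i=su_i^*$ for some $i\in Z$. By (2) and $h(u^*)\le0$,

$$\tau_i(z)\le\tau_i(su^*)\le N_i\mu_i(u_i^*)+(1-s)\Delta_i.$$

The right-hand side is positive, and $\mu_i(z_i)\ge\mu_i(u_i^*)$. Hence $q_i(z)\le(1-s)\Delta_i/\mu_i(u_i^*)$, which proves the upper bound.

In the second case, this bound is at most $N\Delta\mu/\mu_k$. For $u\ge0$ with $u_j\le D_c$,

$$h_j(u)\ge(N\Delta\mu/D_c-K_{jj})\,u_j\ge0.$$

So $u_j^*\ge D_c$. The patch $Z=\{j\}$ with $z_j=D_c$ gives the stated lower bound. ∎

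### Proof of Theorem 3

We use the sweeping and area arguments familiar from semilinear elliptic equations (see Clément & Sweers, 1987).

Each $h_i$ is concave on $\mathbb R^n_+$ and vanishes at $0$. We claim that

$$z\ge0\ \text{ and }\ h_i(z)\ge0\text{ whenever }z_i>0\quad\Longrightarrow\quad z\le u^*. \tag{E1}$$

Otherwise there is $b\in\mathcal L$ with $t=\min_{z_i>0}b_i/z_i<1$. At a minimizing index, $h_i(b)\ge h_i(tz)\ge t\,h_i(z)\ge0$, a contradiction.

**(a)** Let $\psi>0$ be the eigenvector for $\lambda$, scaled so that $|\psi|=1$. Given a patch, take the least $t\ge0$ with $z\le t\psi$. Equality holds at some $i\in Z$, and there $\tau_i(z)\le\mu_sN-\lambda z_i$. Hence

$$\mu(z_i)\,q_i(z)\le N\big(\mu_s-\mu(z_i)\big)-\lambda z_i\le\max(0,\,N\Delta\mu-\lambda D_c).$$

This gives the bound. If $\lambda D_c<N\Delta\mu$, then (E1) applies to $z=D_c\psi$ and gives the second claim.

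**(b)** For $0<p<p_u$, put

$$\varphi(y)=\mu_sN-ky-(N+p)\mu(y),\qquad \Phi(y)=\int_0^y\varphi.$$

The concave function $\varphi$ is positive exactly on an interval $(y_-,y_+)$ containing $D_c$, with $y_->0$. Direct integration gives

$$\Phi(y_+)=\frac{(N\Delta\mu-\mu_kp)^2}{2k}-\frac{(N+p)\Delta\mu D_c}{2}.$$

This expression decreases on $[0,p_u]$, is positive at $0$ and is negative at $p_u$. Its zero is $p_M$.

*Lower bound.* Fix $p\in(0,p_M)$, so that $\Phi(y_+)>0$. Let $\rho=\lceil\sqrt\kappa\rceil$ and

$$y_i=y_+\min\{1,\ i/\rho,\ (n+1-i)/\rho\}.$$

Then

$$G_p(y)=\sum_{i=1}^n\Phi(y_i)-\frac\kappa2\sum_{i=0}^n(y_{i+1}-y_i)^2\ge(n-2\rho)\Phi(y_+)-O(\rho).$$

This is eventually positive. Lemma E and (E1) then give $p^*\ge p$.

*Upper bound.* Fix $p\in(p_M,p_u)$, and suppose that some patch has $q_i\ge p$ throughout $Z$. Since $q(0)=0$, we have $z\ne0$.

Let $i_0$ be the first index with $z_{i_0}>0$. Let $i_1\ge i_0$ be the first index with $z_{i_1+1}\le z_{i_1}$. Put $d_i=z_{i+1}-z_i>0$ for $i_0-1\le i<i_1$, and $d_{i_1}=0$. The inequalities $q_i\ge p$ imply

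$$\kappa(d_{i-1}-d_i)\le\varphi(z_i),\qquad i_0\le i\le i_1.$$

In particular $\varphi(z_{i_1})>0$, so $z_{i_1}\in(y_-,y_+)$.

Multiply by $w_i=(d_{i-1}+d_i)/2$ and sum from any $j\in[i_0,i_1]$ to $i_1$:

$$\frac\kappa2\,d_{j-1}^2\le\sum_{i=j}^{i_1}\varphi(z_i)\,w_i. \tag{E2}$$

The weights sum to at most $y_+$, and $\varphi$ is bounded above. So all the $d_i$ are $O(\kappa^{-1/2})$, uniformly in $n$.

For $j=i_0$, the right-hand side of (E2) is therefore a Riemann sum equal to $\Phi(z_{i_1})+O(\kappa^{-1/2})$. But $\Phi(z_{i_1})\le\Phi(y_+)<0$, which contradicts (E2) for large $\kappa$. Thus $p^*<p$ eventually. ∎

### Proof of Proposition 4

We have

$$f_1=-0.5-2z_1+z_2,\qquad f_2\le-0.1+z_1-2z_2.$$

Use $f_1$ for $Z=\{1\}$, $f_2$ for $Z=\{2\}$, and $(f_1+f_2)/2$ for $Z=\{1,2\}$. This gives $\Gamma\le-0.1$. If $\bar P_2>3/8$, then (H) holds and Theorem 1(c) applies.

Now let $\bar P_2<3/8$. Put $\alpha=0.8(1-\bar P_2)-0.5\in(0,0.3]$, and take $D_c<\alpha/4$.

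If $0\le u_2\le D_c$ and $h_1(u)<0$, then $\tau_2(u)>0.9-1.5u_2>\mu_2(u_2)$. So every locked state has $u_2>D_c$.

Consider a release with $V\le V_0$. By Lemma A it has $v\ge0$. At the last time with $u_2=0$, block 2 is at rest and

$$\tau_2\ge0.5+\alpha-cV,$$

since otherwise (A2) would keep it at rest for longer.

By the time $u_2=D_c$, the stress $\tau_2$ has fallen by at most $2D_c$. At that time $f_2\ge\alpha/2-cV$. Inequality (A4) gives

$$V\ge\frac{\alpha}{2\,(2c+\sqrt{2mL})}.\qquad\blacksquare$$
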